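# THE PRICE OF AN EXACT FEATURE BUDGET IN ROBUST MULTICLASS FEATURE SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity-based models for multiclass feature selection fix the number of features through a constraint $\|W\|_{2,0}\le K$. We determine how much classification accuracy this constraint costs a polynomial-time algorithm when the features are independent Gaussians, the labels in $c$ classes are arbitrary, and the sample contains adversarial outliers. A ranking rule selects exactly $K$ features with approximation ratio $c^{2/3}$, up to logarithmic factors. If no class is rare compared with the noise level, the ratio is $c^{1/2}$. Both exponents are optimal under the randomized Exponential Time Hypothesis, even for algorithms that may return $K+K^{1-\delta}$ features. In contrast, $(1+\vartheta)K$ features suffice for a ratio $O(1/\vartheta)$ that does not depend on $c$. The sample size is polylogarithmic in the total number of features.

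**Keywords.** Feature selection; $\ell_{2,0}$-norm constraint; Hardness of approximation; Gaussian perimeter; Electrical flow.

## 1. INTRODUCTION

In many classification tasks, a few features must be chosen from a large pool and then shared by all classes. The chosen set should be nearly as informative as the best set of its size, even when some training instances are wrong.

Embedded methods seek a coefficient matrix with few nonzero rows. Nie et al. [1] use the $\ell_{2,1}$-norm as both loss and regularizer, and Cai et al. [2] prescribe the number of nonzero rows. An, Dong and Qin [3] combine the two models and replace the $\ell_{2,0}$-constraint by an exact penalty, a difference of two norms. Their evidence for the quality of the selected features is experimental. We ask how close any efficient method can come to the best $K$ features.

Known hardness results for variable selection use worst-case design matrices [4, 5, 6]. For two classes and isotropic log-concave features, sparse classifiers can be learned robustly [7]. Multiclass guarantees are available for greedy minimization of a convex loss with a relaxed budget [8] and for the logistic model [9].

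For arbitrary labels and no feature budget, error $O(\mathrm{opt})+\varepsilon$ is obtained under the Gaussian distribution in [10], at a cost exponential in $c/\varepsilon$. The polynomial-time bounds are $\widetilde O(c^{3/2}\sqrt{\mathrm{opt}})+\varepsilon$ in [11] and $\widetilde O(c\cdot\mathrm{opt})+\varepsilon$ in [12]. To our knowledge, the approximability of the budgeted problem as a function of $c$ had not been determined.

**Paper's Contributions:**

- We give a robust polynomial-time rule that selects exactly $K$ features with ratio $\widetilde O(c^{2/3})$, or $\widetilde O(c^{1/2})$ when there are no rare classes.
- We prove that both exponents are optimal under the randomized Exponential Time Hypothesis. Thus sharing features among classes makes selection hard even when the features are independent.
- We show that any fixed percentage of extra features reduces the ratio to a constant. Thus the $\ell_{2,0}$-constrained and $\ell_{2,0}$-penalized problems differ in approximability.

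**Notation:** We write $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$ and $\mu(\phi)=\int\phi\,d\mu$. The standard Gaussian measure on $\mathbb R^n$ is $\gamma$, and $e_k$ is the $k$th unit vector. For $T\subset[n]$, $\mathbb R^T$ is the corresponding coordinate subspace. The orthogonal projection onto a subspace $V$ is $\Pi_V$. The letter $C$ denotes universal constants that may change from line to line.

**Paper's organization:** Section 2 states the problem and the results. Section 3 contains two geometric estimates. Section 4 constructs an auxiliary classifier, which Section 5 uses to select features. Section 6 proves the lower bounds.

## 2. PROBLEM FORMULATIONS

Let $(x,y)\in\mathbb R^n\times[c]$ be random, with $x\sim\gamma$ and $c\ge2$. Nothing is assumed about $y$. A *linear classifier* is a map $f(x)=\arg\max_j(w_j^\top x+b_j)$, where $W=[w_1,\dots,w_c]$ and ties are broken by index. Its *cells* $f^{-1}(j)$ are convex polyhedra.

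For a training matrix $X$ and a one-hot label matrix $Y$, the model of [3] is
$$\min_W\ \|X^\top W-Y\|_{2,1}+\varrho\|W\|_{2,1}\quad\text{subject to}\quad\|W\|_{2,0}\le K.\tag{2.1}$$
We keep its constraint and measure quality by the classification error itself. For $S\subset[n]$, let $\mathrm{err}(S)$ be the infimum of $\Pr(f(x)\ne y)$ over linear classifiers whose rows outside $S$ vanish. Put $\mathrm{opt}_K=\min_{|S|\le K}\mathrm{err}(S)$, where $1\le K\le n$.

**Remark 2.1.** The loss in (2.1) does not control this error. Let $y=2$ if $x_1>t$ and $y=1$ otherwise, with $p=\Pr(y=2)<1/12$. Then $\mathrm{opt}_1=0$. Consider the population version of (2.1) with a free intercept. Adding a nonzero affine map $D$ to the constant prediction $e_1$ raises the loss by at least
$$\mathbb E\|D\|_2-2\,\mathbb E[\|D\|_2;\,y=2]\ge(1-2\sqrt{3p})\,\mathbb E\|D\|_2>0,$$
because $\mathbb E\|D\|_2^2\le3(\mathbb E\|D\|_2)^2$ for Gaussian vectors. Hence the minimizer has $W=0$.

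**Definition 2.1.** A selection algorithm receives $K$, a number $\Delta\in(0,1/2)$ with $\mathrm{opt}_K<\Delta$, and independent samples of $(x,y)$. It has *ratio* $\alpha$ if, with probability at least $0.9$, it returns a set $S$ with $\mathrm{err}(S)\le\alpha\Delta$. It is *efficient* if its running time is polynomial in $n$, $c$ and $1/\Delta$.

**Theorem 2.1.** *There are efficient algorithms with the following guarantees. They use $m=\lceil(Kc\log(2n)/\Delta)^C\rceil$ samples, of which an adversary may replace any $\Delta m$ after seeing them all.*

(i) *Exactly $K$ features, with ratio $Cc^{2/3}\log^{3/2}(c/\Delta)$.*

(ii) *Exactly $K$ features, with ratio $Cc^{1/2}\log^{1/2}(c/\Delta)$, provided that every class has probability at least $C\Delta$.*

(iii) *At most $(1+\vartheta)K$ features, with ratio $C/\vartheta$, for any fixed $\vartheta\in(0,1]$.*

The *randomized Exponential Time Hypothesis* (ETH) states that, for some $\varepsilon>0$, no bounded-error algorithm solves 3-SAT on $\nu$ variables in time $O(2^{\varepsilon\nu})$.

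**Theorem 2.2.** *Assume the randomized ETH, and fix $\delta\in(0,1/2)$ and $a\ge0$. Consider efficient algorithms that return at most $K+K^{1-\delta}$ features.*

(i) *None has ratio $O(c^{2/3-\delta}\log^a(nc/\Delta))$.*

(ii) *None has ratio $O(c^{1/2-\delta}\log^a(nc/\Delta))$, even if $\Delta\le c^{-2}$ and every class has probability at least $1/(50c)$.*

*Both statements hold when no sample is corrupted and $y$ is given by a linear classifier known to the algorithm. They also hold when the returned set is judged by the best classifier of any kind on that set.*

Both theorems are proved through one quantity. Let $x^T$ be obtained from $x$ by resampling the coordinates in $T$. The *influence* of $T$ on a classifier $f$ is $I_f(T)=\Pr(f(x)\ne f(x^T))$.

**Proposition 2.1.** (i) *If $h$ ignores the features in $T$, then $\Pr(h(x)\ne f(x))\ge I_f(T)/2$.*

(ii) *If $f$ is linear, then $\mathrm{err}([n]\setminus T)\le\Pr(f(x)\ne y)+I_f(T)$.*

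*Proof.* For (i), note that $h(x)=h(x^T)$. So if $f(x)\ne f(x^T)$, then $h$ differs from $f$ at one of the two points.

For (ii), freeze the coordinates in $T$ at random values. The result is a linear classifier on the other features, and its expected disagreement with $f$ is $I_f(T)$. □

In Sections 3–5 we fix a linear classifier $f^*$ with error less than $\Delta$, supported on a set $S^*$ of size $K$. Its matrix is $W^*=[w_1,\dots,w_c]$ and its cells are $A_i^*$. We also put $L=\sqrt{2\log(c^2/\Delta)}\ge1$.

## 3. GAUSSIAN PERIMETERS AND ELECTRICAL FLOWS

Let $A$ be a convex polyhedron with facets $F$, outer unit normals $n_F$ and Gaussian surface areas $a_F$. For a vector $v$, a subspace $V$ and an independent $g\sim\gamma$, define
$$\mathrm{Per}_A(v)=\sum_Fa_F|\langle n_F,v\rangle|,\qquad \mathrm{Per}_A(V)=\sum_Fa_F\|\Pi_Vn_F\|_2=\sqrt{\pi/2}\;\mathbb E\,\mathrm{Per}_A(\Pi_Vg).$$
Both are taken to be zero if $\gamma(A)=0$. The numbers $\mathrm{Per}_A(e_k)$ are the geometric influences of [13].

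Put $x_t=x+\Pi_V((\cos t-1)x+(\sin t)g)$. Ledoux's inequality [14], applied on each translate of $V$, states that
$$\Pr(x\in A,\ x_t\notin A)\le\frac{t}{\sqrt{2\pi}}\,\mathrm{Per}_A(V),\qquad0\le t\le\pi/2.\tag{3.1}$$
Taking $t=\pi/2$ gives
$$I_{f^*}(T)\le\sum_i\min\{\gamma(A_i^*),\ \mathrm{Per}_{A_i^*}(\mathbb R^T)\}.\tag{3.2}$$

We first show that polyhedra that are close in measure have comparable perimeters.

**Proposition 3.1.** *There is a universal $C_1\ge1$ with the following property. Let $A,B$ be convex polyhedra with at most $c$ facets, and put $\omega=\gamma(A\triangle B)+\Delta/c$. If $\gamma(A)\ge C_1\omega$, then for every subspace $V$,*
$$\mathrm{Per}_A(V)\le C_1\big(\mathrm{Per}_B(V)+L\omega\big).$$

*Proof.* Assume $P:=\mathrm{Per}_A(V)>0$, and let $\theta_F=\|\Pi_Vn_F\|_2$. Obtain $A(t)$ by moving each facet hyperplane of $A$ inward by $t\theta_F$. By Prékopa's theorem, $\gamma(A(t))$ is log-concave in $t$. Its right derivative at $0$ is $-P$, so $\gamma(A(t))\le\gamma(A)e^{-tP/\gamma(A)}$. For $t=\min\{1/L,\gamma(A)/P\}$, this yields
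$$\gamma(A\setminus A(t))\ge tP/2.$$

Outside a set of measure at most $ce^{-L^2/2}=\Delta/c$, we have $\langle\Pi_Vn_F,x\rangle\le L\theta_F$ for all $F$. Take such a point $x$ in $A\setminus A(t)$. Some constraint $F$ has slack less than $t\theta_F$, and
$$\langle n_F,x_t-x\rangle\ge\theta_F(\xi\sin t-t/2),$$
where $\xi=\langle\Pi_Vn_F,g\rangle/\theta_F$ is standard normal. Thus $x_t\notin A$ whenever $\xi\ge2$. Applying (3.1) to $B$, we obtain
$$\Pr(\xi\ge2)\,(tP/2-\Delta/c)\le\Pr(x\in A,\ x_t\notin A)\le t\,\mathrm{Per}_B(V)+2\gamma(A\triangle B).$$

Hence $tP\le C(t\,\mathrm{Per}_B(V)+\omega)$. Take $C_1=2C$. If $t=1/L$, we are done. Otherwise $tP=\gamma(A)\ge2C\omega$, and so $P\le2C\,\mathrm{Per}_B(V)$. □

Let $U^*\in\mathbb R^{n\times c}$ have columns $\int_{A_i^*}x\,d\gamma$. This is the least squares coefficient matrix for the one-hot labels of $f^*$. It controls the perimeters through a graph Laplacian that is familiar from semi-discrete optimal transport [15]. The use of random terminals in part (ii) is borrowed from [16].

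**Proposition 3.2.** (i) *For all $i$ and $v$, we have $\mathrm{Per}_{A_i^*}(v)\le\|U^{*\top}v\|_1$.*

(ii) *For every $s\ge1$ there is a subspace $V_s\subset\mathbb R^n$ of codimension at most $2c/s$ such that*
$$\sum_i\mathrm{Per}_{A_i^*}(v)\le Cs\log(2c)\,\|U^{*\top}v\|_1\qquad\text{for all }v\in V_s.$$

*Proof.* Form a network whose vertices are the cells of positive measure. Give the edge $ij$ conductance $\kappa_{ij}=a_{ij}/\|w_i-w_j\|_2$, where $a_{ij}$ is the Gaussian area of the common boundary. The network is connected.

The potentials $\langle w_i,v\rangle$ induce the current $J_{ij}=\kappa_{ij}\langle w_i-w_j,v\rangle$. The definition of the perimeter and the divergence theorem give
$$\mathrm{Per}_{A_i^*}(v)=\sum_j|J_{ij}|,\qquad d_i:=(U^{*\top}v)_i=\sum_jJ_{ij}.$$

(i) A current induced by a potential is acyclic. It therefore decomposes into simple directed paths of total weight $\|d\|_1/2$. Each path uses at most two edges at $i$.

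(ii) Let $Z$ contain one fixed vertex, and each other vertex independently with probability $1/s$. Let $V_s$ consist of the vectors whose potential is constant on $Z$. Its codimension is at most $|Z|-1$, which is at most $2c/s$ with probability at least $1/2$.

For $v\in V_s$, superposition gives $J=\sum_{i\notin Z}d_iJ^{(i)}$, where $J^{(i)}$ is the unit current from $i$ to $Z$. By the theorems of Kirchhoff and Wilson [17, Chapter 4], $J^{(i)}$ is the expected signed edge indicator of the loop-erased random walk from $i$ to $Z$. Let $\tau_i$ be the number of distinct vertices that the walk visits before reaching $Z$. The sum of $|J^{(i)}|$ over the edges is then at most $\mathbb E[\tau_i\mid Z]$.

The unstopped walk is independent of $Z$. For $q=\lceil s\log(4c^2)\rceil$ we therefore have $\Pr(\tau_i>q)\le(1-1/s)^q\le1/(4c^2)$. By Markov's inequality, $\sum_i\Pr(\tau_i>q\mid Z)\le1/c$ with probability at least $3/4$. Since $\tau_i\le c$, this implies $\mathbb E[\tau_i\mid Z]\le q+1$ for every $i$.

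Choose $Z$ with both properties. Then $\sum_{i,j}|J_{ij}|\le2(q+1)\|d\|_1$. □

## 4. A ROBUST PILOT CLASSIFIER

Our scores are computed from polyhedra that approximate the cells of $f^*$. The factor $c$ lost in [12] is too large for this purpose, so we prove the auxiliary statement that we need.

**Proposition 4.1.** *From the corrupted sample of Theorem 2.1, one can efficiently compute disjoint convex polyhedra $A_1,\dots,A_c$, each with at most $c$ facets, such that $\sum_i\gamma(A_i\triangle A_i^*)\le C\Delta$ with probability at least $0.99$.*

The construction combines hinge-type minimization with soft outlier removal, as in [18], and uses $\ell_1$-constrained moment relaxations, as in [19]. Our outlier scores are convex, so reweighting keeps each clean class log-concave.

We use standard facts about log-concave measures $\mu$ [20]. Log-concavity is preserved by affine images and by multiplication with log-concave functions. For convex sets $E,E'$ and $0<t<1$,
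$$\mu((1-t)E+tE')\ge\mu(E)^{1-t}\mu(E')^t.\tag{4.1}$$
A log-concave random variable $\xi$ satisfies $\Pr(\xi\ge\mathbb E\xi)\ge1/e$ and $\mathbb E\xi^4\le C(\mathbb E|\xi|)^4$. We also use Letwin's theorem [21, Theorem 1.2]: if $\xi$ is an isotropic log-concave vector and $Y$ is symmetric, then
$$\mathrm{Var}(\xi^\top Y\xi)\le8\|Y\|_F^2.\tag{4.2}$$

4.1. **Convex outlier scores.** Put
$$B=\sqrt{2\log(2n/\Delta)},\qquad\zeta=\Delta/c^2,\qquad R=3B\sqrt K/\zeta,\qquad t_0=\zeta/(20R).$$
We work on the cube $\mathcal X=[-B,B]^n$, which has $\gamma(\mathcal X)\ge1-\Delta$, and discard samples outside it. Write $z=(1,x/B)$. For an affine function $h=\langle a,z\rangle$, put $\|h\|=\|a\|_1$.

Call a symmetric 4-tensor $H$ *positive* if $[Y,Y']_H=\sum H_{ijkl}Y_{ij}Y'_{kl}$ is a positive semidefinite form on matrices. Let $|\cdot|_H$ be its seminorm, and put $Q=|zz^\top|_H^2$ and $N=(1+Q)^{1/4}$. The next lemma follows the argument of [22].

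**Lemma 4.1.** *The functions $Q^{1/4}$ and $N$ are seminorms of $z$. For every log-concave probability measure $\pi$, we have $\pi(Q)\le72\,|\pi(zz^\top)|_H^2$.*

*Proof.* The second derivative of $Q$ in a direction $z'$ is $12|zz'^\top|_H^2\ge0$. Thus $Q$ is a nonnegative convex quartic form, and so is $z_0^4+Q$, where $z_0$ is the constant coordinate. Their fourth roots are seminorms.

Write $z=\bar z+D\xi$ with $\xi$ isotropic, and put $\Sigma=DD^\top$. Let $H'$ be the pullback of $H$ by $D$. By symmetry, the trace of the form $[\cdot,\cdot]_{H'}$ is $\sum H'_{ijij}=|I|_{H'}^2=|\Sigma|_H^2$. Applying (4.2) to its eigenvectors gives
$$\mathbb EQ(D\xi)=|I|_{H'}^2+\mathbb E|\xi\xi^\top-I|_{H'}^2\le9|\Sigma|_H^2.$$
Hence $\pi(Q)\le8(|\bar z\bar z^\top|_H^2+9|\Sigma|_H^2)$. The claim follows because $[\bar z\bar z^\top,\Sigma]_H=\mathbb E|\bar z(D\xi)^\top|_H^2\ge0$. □

Let $\nu$ be a measure on $\mathcal X$ of mass at most one. Let $u$ be affine, with $\|u\|\le5R$ and $\nu(u_+)\ge t_0$. Set $v=u\,\nu(u_+)/\nu(u_+^2)$. Then
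$$\|v\|\le5R/t_0,\qquad s:=\nu(v_+)=\nu(v_+^2)\ge t_0/(5R).$$
Let $\lambda$ be the probability measure $v_+\nu/s$. Choose a feasible $H$ whose value is within $1/200$ of the optimum of the semidefinite program
$$\min\Big\{|\lambda(zz^\top)|_H^2\ :\ H\text{ positive},\ \ \sum|H_{ijkl}|\le4R^4,\ \ \lambda(Q)=1\Big\}.\tag{4.3}$$
The *score* of $(\nu,u)$ is
$$\tau=\frac{\tau_1}{\nu(\tau_1)}+\frac{\tau_2}{\nu(\tau_2)},\qquad\tau_1=v_++v_+^2,\qquad\tau_2=(v+N/96)_+^5.$$
It is convex, and $\nu(\tau)=2$. Since $v_+N^4\le96^4\tau_2$, all scores are bounded on $\mathcal X$ by a common number $\Gamma\le(R/\zeta)^C$.

The *test functions* are $v_+$, $v_+^2$, $\tau_2$, $v_+Q$ and the following:

- $v_+\min(1,N^4/a^4)$ for $a\in\{3,9\}$;
- $v_+p$, where $p$ is a quadratic form in $z$ whose coefficients have absolute sum at most $40R^4$;
- $v_+\min(1,4(1-h)_+)$, where $\|h\|\le R$.

**Lemma 4.2.** *There is a universal $\theta\in(0,1)$ with the following property. Let $\mu$ be log-concave, and let $\beta$ be a measure with*
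$$|\nu(\phi)-\mu(\phi)|\le\beta(|\phi|)+\theta s\quad\text{for all test functions }\phi.$$
*If $\beta(\tau)\le\theta$, then $\lambda(h)\ge1/2$ for every affine $h$ such that $\|h\|\le R$ and $h\ge1$ holds $\mu$-almost everywhere.*

*Proof.* Divide $\nu,\mu,\beta$ by $s$, and take $\theta$ sufficiently small. Since $\beta(\tau_1)\le2\theta$, the measures $\nu$ and $\mu$ agree to within $3\theta$ on test functions with $|\phi|\le\tau_1$. In particular,
$$\mu(v_+),\ \mu(v_+^2)\in[0.99,1.01],\qquad\mu(v_+\mathbf 1_{N\ge a})\le2a^{-4}+3\theta\quad(a=3,9).\tag{4.4}$$

*Step 1: $\mu(\tau_2)\le C$.* The probability measure $\pi=v_+\mu/\mu(v_+)$ is log-concave. Hence $\pi(v\ge1/2)\ge1/e$, $\pi(v>20)\le0.06$ and $\mu(v_+^5)\le C$. Put
$$E=\{1/2\le v\le20,\ N\le3\},\qquad E'=\{v\ge1/4,\ N\ge9\}.$$
By (4.4), $1/100\le\mu(E)\le3$ and $\mu(E')\le1/300$.

For an integer $r\ge5$, let $E_r=\{v\ge1/2-r/4,\ N\ge12r\}$. Since $N$ is a seminorm of $z$, we have $(1-1/r)E+(1/r)E_r\subset E'$. So (4.1) gives $\mu(E_r)\le3^{1-r}$. It also gives
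$$5\ge\mu(v\ge1/4)\ge\mu(E)^{5/6}\mu(v\ge-1)^{1/6},$$
so that $\mu(v\ge-1)\le C$.

Where $\tau_2>0$, we have $v>-N/96$. Such a point lies in $\{v\ge-1\}$ if $N<60$, and in $E_r$ if $12r\le N<12(r+1)$ with $r\ge5$. Summing over $r$ gives $\mu(N^5\mathbf 1_{\tau_2>0})\le C$. Together with the bound on $\mu(v_+^5)$, this proves the step.

*Step 2: the optimum of (4.3) is at least $1/200$.* From $\nu(\tau_2)\le C+\theta\nu(\tau_2)+\theta$ we get $\nu(\tau_2)\le C$, and therefore $\beta(v_+N^4)\le C\theta$. Thus $\nu$ and $\mu$ agree to within $C\theta$ on test functions with $|\phi|\le v_+N^4$. In particular, $\mu(v_+Q)\ge0.99$.

Put $Y=\mu(v_+zz^\top)$. Lemma 4.1 gives $|Y|_H\ge1/9$. The form $p=[Y,zz^\top]_H/|Y|_H$ has absolute coefficient sum at most $40R^4$, and $|p|\le\sqrt Q\le N^4$. Hence
$$|\lambda(zz^\top)|_H\ge\lambda(p)\ge|Y|_H-C\theta\ge1/10.$$
The step follows from the choice of $H$.

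*Step 3.* The last test function shows that $\lambda(h\le3/4)\le3\theta$. So $\lambda(h^4)\ge1/4$ and $\lambda(|h|)\ge0.7$. If $h=\langle a,z\rangle$, then $a^{\otimes4}/\lambda(h^4)$ is feasible for (4.3), and Step 2 gives $\lambda(h^4)\le200\lambda(h^2)^2$. Hölder's inequality now yields $\lambda(h^2)\le200\lambda(|h|)^2$. Consequently,
$$\lambda(h)\ge\lambda(|h|)-2\sqrt{3\theta\,\lambda(h^2)}\ge0.7\,(1-2\sqrt{600\theta})\ge1/2.\qquad\square$$

4.2. **The filter.** Let $\nu_i$ put mass $1/m$ on each observed point of $\mathcal X$ with label $i$.

**Algorithm 1. Pilot classifier.**

INPUT: $\nu_1,\dots,\nu_c$. Set the weight functions $q_i\equiv1$.

1. For each pair $i\ne j$, minimize $\frac12\nu_i(q_i(1-g_{ij})_+^2)+\frac12\nu_j(q_j(1-g_{ji})_+^2)$ over affine $g_{ij}=-g_{ji}$ with $\|g_{ij}\|\le4R$. Stop when the linearized objective can be lowered by at most $\zeta/2$ on this ball.
2. Put $t_{ij}=\nu_i(q_i(1-g_{ij})_+)$. If all $t_{ij}\le\zeta$, go to the output.
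3. Choose $i,j$ with $t_{ij}>\zeta$. Multiply $q_i$ by $e^{-\tau/\Gamma}$, where $\tau$ is the score of $(q_i\nu_i,1-g_{ij})$. If $t_{ji}\ge t_0$, do the same with $i$ and $j$ exchanged. Return to step 1.

OUTPUT: $A_i=\{x:g_{ij}(x)>0\text{ for all }j\ne i\}$ for $i\in[c]$.

*Proof of Proposition 4.1.* Each round lowers $\sum_i\nu_i(q_i)$ by an amount between $1/\Gamma$ and $4/\Gamma$. So there are at most $\Gamma$ rounds, and the algorithm is efficient. Moreover, $-\log q_i$ is always a convex combination of scores and zero. In particular, $q_i$ is log-concave.

*Clean measures.* For two cells $A_i^*,A_j^*$ of positive measure, consider the hyperplane on which their affine scores agree. Let $h_{ij}=-h_{ji}$ be $1/\zeta$ times the signed distance to it, positive on the side of $A_i^*$. Truncate the constant coefficient at $\pm2R/3$. This preserves the signs on $\mathcal X$ and the set $\mathcal X\cap\{|h_{ij}|<1\}$, and it ensures $\|h_{ij}\|\le R$. For a pair involving a null cell, use constants $\pm1$ favoring the non-null cell, if there is one.

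Let $\mu_i$ be $\gamma$ restricted to $A_i^*\cap\mathcal X\cap\bigcap_j\{h_{ij}\ge1\}$. These measures are log-concave, and their total mass is at least $1-2\Delta$.

Let $P_i$ be the unnormalized law of $x$ on $\{y=i,\ x\in\mathcal X\}$, and let $\widehat P_i$ be its empirical version before corruption. The measures $\beta_i=|\nu_i-\widehat P_i|+|P_i-\mu_i|$ have total mass at most $6\Delta$.

*Sampling error.* Consider all products of a possible weight with a possible test function, together with all functions $\phi_i=\min(1,\sum_j(1-g_{ij})_+)$. They are built from the monomials of degree at most four in $z$ by a bounded number of operations. Each operation is a product, a composition with a fixed function, or a linear combination. All ranges, Lipschitz constants and absolute coefficient sums are at most $(R/\zeta)^C$.

By the standard rules for Rademacher complexity [23], this class has complexity at most $(R/\zeta)^C\sqrt{\log(2n)/m}$. With probability at least $0.99$, every $\phi$ in the class therefore satisfies
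$$|\nu_i(\phi)-\mu_i(\phi)|\le\beta_i(|\phi|)+\theta t_0/(5R)\qquad(i\in[c]).\tag{4.5}$$
Thus the comparison hypothesis of Lemma 4.2 always holds for $q_i\nu_i$, $q_i\mu_i$ and $q_i\beta_i$.

*Removed mass.* Suppose that, in some round, each score used has integral at most $\theta$ against its measure $q_i\beta_i$ or $q_j\beta_j$. Comparing $g_{ij}$ with $4h_{ij}$ in step 1 gives
$$\nu_i\big(q_i(1-g_{ij})_+(4h_{ij}-g_{ij})\big)+\nu_j\big(q_j(1-g_{ji})_+(4h_{ji}-g_{ji})\big)\le\zeta/2.$$
Since $g_{ij}<1$ wherever $(1-g_{ij})_+>0$, Lemma 4.2 shows that the first term is at least $t_{ij}>\zeta$. Likewise, the second term is nonnegative if $t_{ji}\ge t_0$. Otherwise it is at least $-5Rt_0=-\zeta/4$. This is a contradiction.

Each round therefore lowers $\sum_i\beta_i(q_i)$ by at least $\theta/(2\Gamma)$. It follows that $\sum_i\nu_i(1-q_i)\le48\Delta/\theta$ at termination.

Finally, $\nu_i(\phi_i)\le\nu_i(1-q_i)+c\zeta$, and $\phi_i=1$ outside $A_i$. So (4.5) gives $\sum_i\gamma(A_i^*\setminus A_i)\le C\Delta$. The $A_i$ are disjoint and the $A_i^*$ form a partition, so $\sum_i\gamma(A_i\setminus A_i^*)$ is no larger. □

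## 5. SELECTING FEATURES VIA A TRIMMED PERIMETER SCORE

We condition on the success of Proposition 4.1. Put $\omega_i=\gamma(A_i\triangle A_i^*)+\Delta/c$, so that $\sum_i\omega_i\le C_0\Delta$ for a universal $C_0$. Let $C_2=2C_0C_1$.

The score of a feature has two terms. One is the $\ell_1$-norm of its row in a one-hot regression. The other is a sum of perimeters with the largest ones removed. This second term is a difference of two norms, as in [3], but here it is taken over classes.

**Algorithm 2. Selection of $K$ features.**

INPUT: $A_1,\dots,A_c$ and an integer $r\in[c]$.

1. Choose $\mathcal I\subset[c]$ containing every $i$ with $\gamma(A_i)\ge2C_2\Delta/r$ and no $i$ with $\gamma(A_i)<C_2\Delta/r$.
2. For each feature $k$, put $\chi_k=\sum_{i=1}^c\big|\int_{A_i}x_k\,d\gamma\big|$.
3. Let $\mathcal I_k$ be $\mathcal I$ without the $r-1$ indices having the largest $\mathrm{Per}_{A_i}(e_k)$ (empty if $|\mathcal I|<r$). Put $\sigma_k=\chi_k+\sum_{i\in\mathcal I_k}\mathrm{Per}_{A_i}(e_k)$.

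OUTPUT: the set $S$ of the $K$ features with the largest scores.

All these quantities are Gaussian integrals over known polyhedra or their facets. Simulation finds $\mathcal I$ and approximates $\sigma$ to Euclidean accuracy $\Delta$, efficiently and with probability at least $0.99$. We rank by this approximation.

**Theorem 5.1.** *The output of Algorithm 2 satisfies*
$$\mathrm{err}(S)\le C\sqrt{cr}\,\log(2c)\,L\Delta+\sum_{i\notin\mathcal I}\gamma(A_i).$$
*For $r=1$, the factor $\log(2c)$ can be omitted.*

*Proof.* Call $i$ *bad* if $\gamma(A_i)<2C_1\omega_i$. The bad cells have total measure less than $C_2\Delta$, so at most $r-1$ of them lie in $\mathcal I$. Let $\mathcal G$ be the set of the other indices in $\mathcal I$. For $i\in\mathcal G$, Proposition 3.1 applies to $A_i$ and $A_i^*$ in either order.

*Step 1: the discarded features have small scores.* Put $T=[n]\setminus S$ and $T^*=[n]\setminus S^*$. Let $\chi_k^*$ be the $\ell_1$-norm of the $k$th row of $U^*$. It vanishes for $k\in T^*$.

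For a unit vector $v$, splitting at $|\langle v,x\rangle|=L$ shows that $\int_{A_i\triangle A_i^*}|\langle v,x\rangle|\,d\gamma\le L\omega_i$. Hence
$$\|\chi-\chi^*\|_2\le\sum_i\Big\|\int_{A_i}x\,d\gamma-\int_{A_i^*}x\,d\gamma\Big\|_2\le C_0L\Delta.$$
For $i\in\mathcal G$ we have $\mathrm{Per}_{A_i^*}(\mathbb R^{T^*})=0$. Minkowski's inequality and Proposition 3.1 give
$$\Big(\sum_{k\in T^*}\mathrm{Per}_{A_i}(e_k)^2\Big)^{1/2}\le\mathrm{Per}_{A_i}(\mathbb R^{T^*})\le C_1L\omega_i.$$

The trimmed sum in $\sigma_k$ is at most the sum over $\mathcal G$. Therefore $\|\sigma_{T^*}\|_2\le CL\Delta$. By the choice of $S$, we have $\|\sigma_T\|_2\le\|\sigma_{T^*}\|_2+2\Delta$. We conclude that
$$\|\sigma_T\|_2+\|\chi_T^*\|_2\le CL\Delta,\qquad\|U^{*\top}v\|_1\le CL\Delta\|v\|_2\quad(v\in\mathbb R^T).\tag{5.1}$$

*Step 2: a bound in every discarded direction.* Define the seminorm $\Theta(v)=\sum_{i\in\mathcal G}\mathrm{Per}_{A_i^*}(v)$. For $v\in\mathbb R^T$ and $i\in\mathcal G$, write $v=v'+v''$, where $v'$ retains the coordinates $k$ with $i\notin\mathcal I_k$. Apply Proposition 3.2(i) to $v'$ and Proposition 3.1 to the span of $v''$. This yields
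$$\mathrm{Per}_{A_i^*}(v)\le\sum_{k:\,i\notin\mathcal I_k}|v_k|\chi_k^*+C_1\sum_{k:\,i\in\mathcal I_k}|v_k|\,\mathrm{Per}_{A_i}(e_k)+C_1L\omega_i\|v\|_2.$$
Each $k$ occurs in the first sum for at most $r-1$ indices $i$. Summing over $\mathcal G$ and using (5.1), we get
$$\Theta(v)\le CrL\Delta\|v\|_2\qquad(v\in\mathbb R^T).\tag{5.2}$$

*Step 3: decomposition by scales.* Let $J=\lceil\log_2r\rceil$. Take the subspaces $V_s$ from Proposition 3.2, with the choice $V_1=\ker W^{*\top}$. Define
$$E_j=\mathbb R^T\cap\bigcap_{l=j}^JV_{2^l}\quad(0\le j\le J),\qquad E_{J+1}=\mathbb R^T.$$
These spaces increase with $j$, and $\Theta$ vanishes on $E_0$. Let $F_j$ be the orthogonal complement of $E_j$ in $E_{j+1}$. Then $\dim F_j\le4c/2^j$, and
$$\Theta(v)\le C2^j\log(2c)\,L\Delta\|v\|_2\qquad(v\in F_j).$$
For $j<J$, this follows from Proposition 3.2(ii) and (5.1). For $j=J$, it follows from (5.2), without the logarithm.

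Since $\mathbb E\|\Pi_{F_j}g\|_2\le\sqrt{\dim F_j}$, we obtain
$$\sum_{i\in\mathcal G}\mathrm{Per}_{A_i^*}(\mathbb R^T)\le\sqrt{\pi/2}\sum_{j=0}^J\mathbb E\,\Theta(\Pi_{F_j}g)\le C\sqrt{cr}\,\log(2c)\,L\Delta.$$
The remaining cells satisfy $\sum_{i\notin\mathcal G}\gamma(A_i^*)\le\sum_{i\notin\mathcal I}\gamma(A_i)+C\Delta$. The theorem now follows from (3.2) and Proposition 2.1(ii). □

*Proof of Theorem 2.1.* (i) We have $\sum_{i\notin\mathcal I}\gamma(A_i)\le2C_2c\Delta/r$. Take $r=\lceil c^{1/3}\rceil$.

(ii) Take $r=1$. Since $\gamma(A_i)\ge\Pr(y=i)-(C_0+1)\Delta$, the hypothesis gives $\mathcal I=[c]$.

(iii) We adapt the use of submodular minimization in junta testing by Blais et al. [24]. Let $f=i$ on $A_i$ and $f=0$ elsewhere. Then $|I_f-I_{f^*}|\le2C_0\Delta$.

If $\sum_Qf_Q$ is the Hoeffding decomposition of the one-hot encoding of $f$, then $I_f(T)=\sum_{Q\cap T\ne\emptyset}\mathbb E\|f_Q\|_2^2$. Hence the penalized objective
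$$\Psi(S)=I_f([n]\setminus S)+\rho|S|,\qquad\rho=\frac{3C_0\Delta}{\vartheta K},$$
is submodular.

Its Lovász extension is convex on $[0,1]^n$, and subgradients can be estimated by simulation. Run the projected subgradient method on the extension and take the best level set of the result. This efficiently finds, with probability at least $0.99$, a set $S$ whose value is within $C_0\Delta$ of the minimum.

Comparison with $S^*$ gives $\Psi(S)\le3C_0\Delta+\rho K=(1+\vartheta)\rho K$. Thus $|S|\le(1+\vartheta)K$ and $I_{f^*}([n]\setminus S)\le C\Delta/\vartheta$. Proposition 2.1(ii) completes the proof. □

## 6. HARDNESS OF THE $\ell_{2,0}$-CONSTRAINT

We start from a standard consequence of the sparsification lemma [25] and Dinur's PCP theorem with quasi-linear length [26]. Under the randomized ETH, there are constants $0<\beta<\alpha<1$ such that no bounded-error algorithm running in time $2^{O(d^{3/4})}$ distinguishes the following cases for a graph $G$ on $d$ nodes.

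- YES: $G$ has an independent set of size at least $\alpha d$.
- NO: every independent set of $G$ has size at most $\beta d$.

Throughout this section, $d$ is sufficiently large.

6.1. **A gap for small unions.** We need a nearly maximal gap for the Minimum $p$-Union problem [27], measured against the size of the ground set. The construction builds on subset graphs and their random subsampling from the densest subgraph literature [28, 29], and on the counting method of Kleitman and Winston [30].

**Proposition 6.1.** *Fix an integer $A\ge6$ and put $M=d^A$. In randomized time $2^{O(d^{3/4})}$, one can construct from $G$ a list $\mathcal F$ of subsets of $[M]$, each of size at most $d$, and an integer $p\ge4$. With probability $1-o(1)$, the following hold.*

(i) *In the YES case, some $p$ members of $\mathcal F$ have a union of size at most $d^4$.*

(ii) *In the NO case, every subset of $[M]$ of size at most $M/2$ contains at most $p/4$ members of $\mathcal F$.*

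*Proof.* Fix constants $\beta<\beta_1<\beta_2<\alpha_1<\alpha$. Put $\ell=\lceil d^{2/3}\rceil$ and $N=\lceil2d^3\alpha_1^{-\ell}\rceil$. Since $d/\ell=o(\ell)$, there is a small constant $\zeta>0$ such that
$$2^{d/(\zeta\ell)}\binom{\ell}{\lfloor\zeta\ell\rfloor}\beta_1^{(1-\zeta)\ell}\le\beta_2^\ell.\tag{6.1}$$
Set
$$\kappa=\frac{\zeta(\beta_1-\beta)}2,\qquad J=\Big\lceil\frac{\log M}\kappa\Big\rceil,\qquad q=AJ+1,\qquad h=\lceil\log_2N\rceil+2,\qquad p=\binom{d^3}q.$$
Then $q=O(\log d)$, $qh\le d$ and $p\ge d^{2q}$.

Draw $N$ independent uniform $\ell$-subsets of the nodes. Call them *blocks*, and distinguish them by their indices. Two blocks *conflict* if an edge of $G$ joins a node of one to a node of the other. Give each block $h$ independent uniform *tags* in $[M]$.

For every family of $q$ pairwise nonconflicting blocks, put the set of their tags in $\mathcal F$. The list has at most $N^q=2^{O(d^{2/3}\log d)}$ members.

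(i) Each block lies in the large independent set with probability at least $\alpha_1^\ell$. With probability $1-o(1)$, at least $d^3$ blocks do so. Any $d^3$ of them give $p$ members and carry at most $d^3h\le d^4$ tags.

(ii) The main step is the following claim.

*Claim. With probability $1-o(1)$, every family $\mathcal B$ of at least $d$ blocks has a member that conflicts with more than $\kappa|\mathcal B|$ members.*

Consider any sequence $v_1,\dots,v_t$ of $\ell$-sets with $t\le d/(\zeta\ell)$. Put $U=\bigcup_iv_i$. For $Q\subset[t]$, put $U_Q=\bigcup_{i\in Q}v_i$, and let $B_Q$ be the set of nodes of $U$ with no neighbor in $U_Q$. The *container* of the sequence consists of the $\ell$-sets that have at most $\zeta\ell$ nodes outside some $B_Q$ of size at most $\beta_1d$.

By (6.1), a random block lies in a given container with probability at most $\beta_2^\ell$. So the container receives at least $d/2$ blocks with probability at most $(N\beta_2^\ell)^{d/2}=e^{-\Omega(d\ell)}$. There are only $e^{O(d\log d)}$ sequences. With probability $1-o(1)$, every container therefore holds fewer than $d/2$ blocks.

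Suppose now that $\mathcal B$ violates the claim. Choose $v_1,v_2,\ldots\in\mathcal B$ for as long as some member adds more than $\zeta\ell$ new nodes to the union. The process ends with $t\le d/(\zeta\ell)$, and every member of $\mathcal B$ then has at most $\zeta\ell$ nodes outside $U$.

By averaging, at least half of the members $v$ conflict with at most $2\kappa t$ of the $v_i$. For such a $v$, let $Q$ index the $v_i$ that do not conflict with it. Then $v\cap U\subset B_Q$. The set $B_Q\cap U_Q$ is independent, and $|U\setminus U_Q|\le2\kappa t\ell$. Hence
$$|B_Q|\le\beta d+2\kappa d/\zeta=\beta_1d.$$
So at least half of $\mathcal B$ lies in one container. This contradiction proves the claim.

Repeatedly removing the member supplied by the claim orders any family $\mathcal B$ so that each block is compatible with at most $\max\{(1-\kappa)|\mathcal B|,d\}$ later blocks. To count nonconflicting $q$-families, choose their first block and recurse on its compatible successors. If $|\mathcal B|\le M$, their number is at most
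$$\prod_{j=0}^{q-1}\max\{(1-\kappa)^jM,\ d\}\le M^Jd^q=d^{2q-1}\le p/4.\tag{6.2}$$

Finally, the probability that some set of size at most $M/2$ contains all the tags of $M$ different blocks is at most $2^MN^M2^{-hM}\le2^{-M}$. Outside this event, (6.2) proves (ii). □

6.2. **From unions to classifiers.** We turn each element of $[M]$ into a stack of $s$ parallel decision boundaries. Each member of $\mathcal F$ becomes a group of features that slightly shift the stacks of its elements.

*Proof of Theorem 2.2.* Fix an even integer $A>(a+7)/\delta$ and apply Proposition 6.1. If $|\mathcal F|<p$, answer NO.

*The instance.* Repeat each member $D=\lceil|\mathcal F|^{1/\delta}\rceil$ times. This gives sets $F_1,\dots,F_{n_0}$, where $n_0=D|\mathcal F|$. The features are $x_0,x_1,\dots,x_{n_0}$. Put
$$P=Dp,\qquad K=n_0+1-P,\qquad\lambda=\frac1{32M^3n_0},\qquad\tau=\frac{2dP}M,\qquad w=\lambda\sqrt\tau,\qquad\Delta=d^5\lambda\sqrt P.$$
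Take $s=\sqrt M$ for part (i) and $s=1$ for part (ii), and let $c=Ms+1$. In both cases $sw\le\lambda\sqrt{2dP}\le1/(4M)$.

For $e\in[M]$, let $Z_e=\sum_{k:\,e\in F_k}x_k$. List the affine functions
$$e/M+\lambda Z_e+jw\qquad(e\in[M],\ 0\le j<s)$$
in lexicographic order of $(e,j)$, and call them $\theta_1,\dots,\theta_{Ms}$. The label is given by the linear classifier
$$y=f(x)=\arg\max_{i\in[c]}\sum_{l<i}(x_0-\theta_l).$$
Whenever the $\theta_l$ are increasing, $y-1$ is the number of them below $x_0$.

*Influences.* Fix $T\subset[n_0]$. Put $d_e=|\{k\in T:e\in F_k\}|$, and let $Z'_e$ be the value of $Z_e$ after resampling $T$. Let $\mathcal E$ be the event that $\lambda|Z_e|$ and $\lambda|Z'_e|$ are at most $1/(4M)$ for all $e$. By Chebyshev's inequality, $\Pr(\mathcal E^c)\le32M^3n_0\lambda^2=\lambda$.

On $\mathcal E$, the thresholds are increasing, and different stacks stay in disjoint subintervals of $[0,2]$. There the Gaussian density lies between $0.05$ and $0.4$.

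Resampling moves stack $e$ by $u_e=\lambda|Z_e-Z'_e|$, which is distributed as $\lambda\sqrt{2d_e}\,|\xi|$ with $\xi$ standard normal. This changes the label for a set of values of $x_0$ of length $u_e+(s-1)\min(u_e,w)$.

If $d_e\le\tau$, then with probability at least $0.3$ the event $\mathcal E$ holds and $\min(u_e,w)\ge\lambda\sqrt{d_e}$. Therefore
$$0.015\,s\lambda\sum_{e:\,d_e\le\tau}\sqrt{d_e}\ \le\ I_f(T)\ \le\ \lambda+\sum_{e:\,d_e>0}\big(\lambda\sqrt{d_e}+sw\big).\tag{6.3}$$

For $s=1$, consecutive thresholds are at least $1/(2M)$ apart on $\mathcal E$. So each class has probability at least $1/(50c)$. Also $\Delta\le1/(32M^2)\le c^{-2}$. Thus the conditions of part (ii) hold.

*The promise.* In the YES case, let $T$ consist of all copies of the $p$ members from Proposition 6.1(i). By (6.3),
$$I_f(T)\le\lambda+d^4\lambda\sqrt P\,(1+\sqrt{2d})<\Delta.$$
Hence $\mathrm{opt}_K<\Delta$ by Proposition 2.1(ii).

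*The test.* Run the supposed algorithm on simulated samples, stopping it at its time bound. This takes time $2^{O(d^{3/4})}$. Answer NO unless it returns a set $S$ with $|S|\le K+K^{1-\delta}$.

We have $K^{1-\delta}\le(D|\mathcal F|)^{1-\delta}\le D$. So $S$ omits at least $P-1-D\ge P/2$ of the features in $[n_0]$. Choose a set $T$ of these omitted features with $P/2\le|T|\le P$, and put $H=\{e:d_e>\tau\}$. Since $\sum_ed_e\le dP$, we have $|H|\le M/2$. Answer YES exactly when $H$ contains more than $p/4$ members of $\mathcal F$.

In the NO case, this answer is correct by Proposition 6.1(ii).

Suppose that we are in the YES case and that $H$ contains at most $p/4$ members. Then at least $P/4$ features $k\in T$ have $F_k\not\subset H$. It follows that
$$\sum_{e:\,d_e\le\tau}\sqrt{d_e}\ge\frac1{\sqrt\tau}\sum_{e:\,d_e\le\tau}d_e\ge\frac P{4\sqrt\tau}=\frac{\sqrt{PM}}{4\sqrt{2d}}.$$
By (6.3) and Proposition 2.1(i), every classifier on $S$ has error at least $s\sqrt M\,d^{-6}\Delta$.

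Now $s\sqrt M$ equals $(c-1)^{2/3}$ in part (i) and $(c-1)^{1/2}$ in part (ii). Moreover, $\log(nc/\Delta)\le d$ and $c^\delta\ge d^{a+7}$. Thus $S$ violates the supposed ratio, which happens with probability at most $0.1$.

The test distinguishes the two cases with bounded error in time $2^{O(d^{3/4})}$. This contradicts the randomized ETH. □

**Remark 6.1.** Adding polynomially many irrelevant features does not affect the proof. So the lower bounds also hold when $K\le n^\delta$. In the hard instances, $c$ is a large fixed power of $\log n$, and $1/\Delta$ is polynomial in $n$.

## 7. CONCLUSIONS

For independent Gaussian features, and under the randomized ETH, the best polynomial-time ratio for selecting $K$ features has exponent $2/3$ in the number of classes. The exponent is $1/2$ when no class is rare. A single ranking rule attains both, and a fixed percentage of additional features removes the dependence on $c$.

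The algorithms establish what is possible in polynomial time. Their constants and polynomial degrees are large, and we have not tested them numerically. It remains open whether the logarithmic factors can be removed and what the correct ratio is for well-conditioned correlated features.
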